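# A Note on the Breakdown of Regression Estimators That Are Efficient at Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outliers a regression estimator can withstand if its Gaussian risk is at most $1+\eta$ times that of least squares at every design. No equivariance is assumed. With $n\ge 2p$ observations and squared Euclidean loss, the highest breakdown point is $p/n$ for every $\eta>0$, and $\max(p-2,1)/n$ for $\eta=0$. With a smooth, bounded, increasing function of prediction error as the loss, it is $(n-p+1)/n$ for small $\eta>0$, and again $\max(p-2,1)/n$ for $\eta=0$. For fixed $n$ and $p$ we also find the exact order, as $\eta\to0$, of the best bound on the effect of $m$ outliers.

## 1. Introduction

Consider the model

$$y=X\beta+\sigma e,\qquad e\sim N(0,I_n),$$

where $X$ is $n\times p$ of rank $p$, and $\beta$ and $\sigma$ are unknown. The breakdown point of an estimator $T(X,y)$ at a sample is the least fraction of the observations $(x_i,y_i)$ whose replacement can make $T$ unbounded [Donoho and Huber (1983)]. By the breakdown point of $T$ we mean the minimum over samples in general position, that is, samples in which any $p$ rows of $X$ are linearly independent.

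Oldford (1983) obtained a breakdown point near $1/2$ by applying least squares after deleting responses more than $c$ median absolute deviations from their median. Raising $c$ brings his estimator closer to least squares, but weakens the bound on what outliers can do. This note finds the best possible terms for that exchange when efficiency is required at every design.

We use two losses,

$$L_1=W\big(\|X(T-\beta)\|^2/\sigma^2\big),\qquad L_2=\|T-\beta\|^2/\sigma^2 .$$

Here $W$ is smooth, bounded and increasing, such as $W(t)=t/(1+t)$; the exact conditions are in A2 below. Borrowing a term from Anscombe (1960), we say that $T$ has *premium at most* $\eta$ if its risk is at most $1+\eta$ times that of least squares for all $X$, $\beta$ and $\sigma$. For $n\ge2p$, the highest attainable breakdown points are as follows.

| Loss | $\eta=0$ | small $\eta>0$ |
|---|---|---|
| $L_1$ | $\max(p-2,1)/n$ | $(n-p+1)/n$ |
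| $L_2$ | $\max(p-2,1)/n$ | $p/n$ |

Table 1. The highest breakdown point with premium at most $\eta$.

Oldford's point was that the size of the bound matters, and not only its finiteness. To measure it, let $1\le m\le n-p$, and let $U$ be an $(n-m)\times p$ matrix of rank $p$, the design of the good observations. Put

$$K(T,U)=\sup\big\{\|U\,T(X,y)\| : X_I=U \text{ and } \|y_I\|\le1 \text{ for some set } I \text{ of } n-m \text{ rows}\big\}. \tag{1.1}$$

To within an additive 1, this is how far $m$ outliers can move the fit at the good observations from their own least squares fit. We show that for small $\eta$ the least possible $K(T,U)$ has exact order $\gamma^{-1/(n-m)}$, where

$$\gamma=\begin{cases}1 & m\le p-3,\\ 1/\log(1/\eta) & m=p-2,\\ \eta^{1/2} & m=p-1,\\ \eta & m\ge p,\ \text{loss } L_1,\\ 0 & m\ge p,\ \text{loss } L_2.\end{cases} \tag{1.2}$$

At $\eta=0$ we take limits, and $\gamma=0$ means that no finite bound exists. Under $L_1$ the optimal order is attained by an estimator which, like Oldford's, is easily computed and is equivariant under nonsingular transformations of the explanatory variables.

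Yohai (1987) and Gervini and Yohai (2002) combine 50% breakdown with high or full asymptotic efficiency. Bondell and Stefanski (2013) and Maronna and Yohai (2015) obtain high finite sample efficiency in simulations at selected designs. In the other direction, Morgenthaler (1991) and Stefanski (1991) observed that good leverage points can make the efficiency of equivariant high breakdown estimators arbitrarily low; see also Davies (1994). Their idea underlies the upper limit $p/n$ in Table 1. The usual upper limits on breakdown rest on equivariance [Davies and Gather (2005)] and do not apply here. To my knowledge, the attainment of $p/n$, the value $(p-2)/n$, and the law (1.2) for the effect of outliers are new.

The tools come from decision theory. The construction uses the shrinkage and the integration by parts of Stein (1956, 1981). Shrinkage was extended to general losses by Brown (1966), to unequal variances by Berger (1976), and to several target subspaces by George (1986). The lower bound uses the method of Blyth (1951), with the energy integrals of Brown (1971). Accepting a small premium for a gain near a subspace is studied by Bickel (1984). The orders $\eta^{1/2}$ and $1/\log(1/\eta)$ are familiar from weakly coupled Schrödinger operators [Simon (1976)].

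## 2. The Estimator

The estimator shrinks least squares slightly. It then returns zero if the residuals are very large compared with the $n-m$ smallest responses in absolute value. When $m<p$, the risk saved by the first step pays for the second.

Our assumptions are these.

A1. $1\le m\le n-p$, and estimators are measurable in $y$.

A2. $W:[0,\infty)\to[0,1]$ is twice continuously differentiable, nondecreasing and nonconstant. The function $\Lambda(z)=W(\|z\|^2)$ has bounded first and second derivatives on $\mathbb R^p$.

A3. $0\le\eta\le\eta_0$, where $0<\eta_0\le1/3$. Under $L_1$, $\eta_0$ is also small enough that $(1+\eta_0)\,EW(\chi^2_p)<\sup W$.

We write

(i) $b$ for least squares, $H$ for the hat matrix, $\hat y=Hy$, $s=\|y-\hat y\|$ and $\Sigma=(X^TX)^{-1}$;

(ii) $R$ for the risk of $b$, which is $EW(\chi_p^2)$ under $L_1$ and $\operatorname{tr}\Sigma$ under $L_2$;

(iii) $h=n-m$, and $I$ for a subset of $\{1,\dots,n\}$ of size $h$;

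(iv) $\theta=X\beta$ and $a_I=1+\|\theta_I\|^2$;

(v) $\mu_I$ for the smallest singular value of $X_I$, and $\kappa_I$ for the ratio of the largest to the smallest;

(vi) $c$ and $C$ for positive constants, not always the same, which depend only on $n$, $p$ and $W$ unless otherwise stated.

Suppose throughout this section that $\gamma>0$. For $m<p$ let $j=\min(p-m,3)$. On a Euclidean space of dimension $j$, with $u=1+\|x\|^2$, define a vector field $v$ and a weight $w$ as follows.

| $j$ | $v(x)$ | $w(u)$ |
|---|---|---|
| 3 | $x/u$ | $1/u$ |
| 2 | $x/(u\ell)$ | $\dfrac1{u^2\ell}+\dfrac1{u\ell^2(1+\eta u)}$ |
| 1 | $\eta^{1/2}u^{-1/2}x$ | $\eta^{1/2}u^{-3/2}$ |

Here $\ell=2+\log\big(1+1/(\eta u)\big)$. Let $\epsilon$ and $\epsilon'$ be small positive constants. We first define the shrunken estimator $T_0$, taking $T_0=b$ when $s=0$.

*Loss $L_1$.* If $m\ge p$, put $T_0=b$. Otherwise let $J$ range over the sets of $j$ linearly independent rows of $X$. Let $P_J$ be the orthogonal projection onto the span of the corresponding columns of $H$, and put

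$$XT_0=\hat y-\epsilon G,\qquad G=s\sum_J v(P_J\hat y/s). \tag{2.1}$$

In both cases set $\delta_I=(\epsilon'\gamma)^{1/h}$ for every $I$.

*Loss $L_2$.* Use orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Let $x=(b_1,\dots,b_j)/\lambda_j^{1/2}$, and put

$$T_{0,i}=b_i-\epsilon s\,\lambda_j^{3/2}\lambda_i^{-1}\,v_i(x/s)\quad(i\le j),\qquad T_{0,i}=b_i\quad(i>j). \tag{2.2}$$

Set $\delta_I=(\epsilon'\gamma\kappa_I^{-6})^{1/h}$ if $X_I$ has rank $p$, and $\delta_I=0$ otherwise.

For either loss the estimator is

$$T^*=\begin{cases}0&\text{if } \|y_I\|<\delta_Is \text{ for some } I,\\ T_0&\text{otherwise.}\end{cases} \tag{2.3}$$

It is scale equivariant. Under $L_1$, $XT^*$ depends on $X$ only through $H$, and the test in (2.3) needs only a sort. In that case $T^*$ is equivariant under $X\mapsto XA$ for nonsingular $A$, and is computed in $O(n^3)$ elementary operations.

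**Lemma 1**: The field $v$ is smooth with bounded first derivatives, and

$$\operatorname{div}v\ge w,\qquad \|v\|^2\le\min(1,\,w+\eta).$$

Moreover $w$ is nonincreasing, $u^2w$ is nondecreasing, and $w(u)\ge\gamma/(4u^2)$.

**Proof**: For $j=3$ the divergence is $(u+2)/u^2$, and for $j=1$ it equals $w$. The other claims are immediate in these cases.

For $j=2$ we have $\ell\ge2$ and $d\ell/du=-1/\{u(1+\eta u)\}$. Thus $\|v\|\le1$, the derivatives of $v$ are bounded, and

$$\operatorname{div}v=\frac2{u^2\ell}+\frac{2(u-1)}{u^2\ell^2(1+\eta u)}\ge w,\qquad \|v\|^2\le\frac1{u\ell^2}\le w+\eta .$$

The logarithms of the two terms of $w$, differentiated with respect to $\log u$, give

$$-2+\frac1{\ell(1+\eta u)}\qquad\text{and}\qquad -1+\frac2{\ell(1+\eta u)}-\frac{\eta u}{1+\eta u}.$$

Both lie in $[-2,0]$, which proves the monotonicity claims. Finally $u^2w(u)\ge w(1)\ge1/\{2+\log(1+1/\eta)\}\ge\gamma/4$. ∎

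**Lemma 2**: If $\sigma=1$ and $0\le\delta\le1/8$, then $P(\|y_I\|<\delta s)\le C\delta^h a_I^{-3}$.

**Proof**: Let $\xi$ be the norm of the errors outside $I$, which is independent of $y_I$. Since $s\le\|e\|\le\xi+\|y_I\|+\|\theta_I\|$, the event implies

$$\|y_I\|\le2\delta(\xi+\|\theta_I\|).$$

Condition on $\xi$, and bound the probability of this ball by its volume times the largest value of the density of $y_I$ on it. If $\xi\le\|\theta_I\|$, the radius is at most $\|\theta_I\|/2$. Hence the probability is at most

$$C\delta^h\Big\{\|\theta_I\|^h\exp(-\|\theta_I\|^2/8)+E\big[\xi^h1\{\xi>\|\theta_I\|\}\big]\Big\}.$$

Both terms in braces are bounded and decay faster than any power of $\|\theta_I\|$. ∎

**Theorem 1**: Assume A1–A3 and $\gamma>0$. There are $\epsilon,\epsilon'>0$, depending only on $n$, $p$ and $W$, for which $T^*$ has premium at most $\eta$ and

$$K(T^*,U)\le C\gamma^{-1/(n-m)}\quad\text{for every } U .$$

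Under $L_2$ this constant $C$ also depends on the condition number of $U$.

**Proof**: Suppose that $X_I=U$, $\|y_I\|\le1$ and $T^*\neq0$. Then $s\le1/\delta_I$ and $\|Ub\|\le1+s$. Also $\|U(T_0-b)\|$ is at most $Cs$ under (2.1), and at most $C\kappa_Is$ under (2.2). This gives the bound on $K$.

For the risk we may take $\sigma=1$. We first show that, for $m<p$ and $\epsilon$ small,

$$\operatorname{risk}(T_0)\le(1+\eta)R-\begin{cases}c\gamma\,a_I^{-2}&\text{under } L_1,\\ c\gamma\,\kappa_I^{-6}\mu_I^{-2}a_I^{-2}&\text{under } L_2,\end{cases} \tag{2.4}$$

for every $I$, where under $L_2$ we require $X_I$ to have rank $p$.

*Proof of (2.4) under $L_1$.* The vector $Z=\hat y-\theta$ is standard normal in the column space of $X$ and is independent of $s$. By A2,

$$E\Lambda(Z-\epsilon G)\le R-\epsilon E[\nabla\Lambda(Z)^TG]+C\epsilon^2E\|G\|^2. \tag{2.5}$$

Let $f$ be the density of $Z$, and put

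$$F(z)=(2\pi)^{-p/2}\int_{\|z\|^2}^\infty W'(t)\exp(-t/2)\,dt .$$

Then $0\le F\le f$, $F(0)>0$ and $\nabla F=-f\,\nabla\Lambda$. Write $u_J=1+\|P_J\theta\|^2$. Integration by parts gives

$$E[\nabla\Lambda(Z)^TG]=\sum_JE\int F(z)\,(\operatorname{div}v)\big(P_J(\theta+z)/s\big)\,dz\ \ge\ c\sum_Jw(u_J).$$

For the inequality, note that the integrand is nonnegative and keep only $\|z\|\le1$, $s\ge1$. There $1+\|P_J(\theta+z)\|^2/s^2\le3u_J$, so Lemma 1 bounds the divergence below by $w(u_J)/9$.

Since $\|e\|^2=\|Z\|^2+s^2$, every orthogonal projection $P$ satisfies

$$1+\|P\theta\|^2\le(1+2\|e\|^2)\,\big(1+\|P\hat y\|^2/s^2\big). \tag{2.6}$$

By Lemma 1 it follows that $\|v(P_J\hat y/s)\|^2\le(1+2\|e\|^2)^2w(u_J)+\eta$. Hence $E\|G\|^2\le C\{\sum_Jw(u_J)+\eta\}$. For a small fixed $\epsilon$, the right side of (2.5) is therefore at most

$$(1+\eta)R-c\gamma\sum_Ju_J^{-2}.$$

It remains to find, for each $I$, a set $J$ with $u_J\le Ca_I$. The vectors in the column space of $X$ that vanish outside $I$ form a space of dimension at least $p-m\ge j$. So the nonnegative definite matrix $H_{II}$ has at least $j$ eigenvalues equal to 1, and its principal minors of order $j$ sum to at least 1. Thus $\det H_{JJ}\ge n^{-3}$ for some $J\subset I$. No eigenvalue of $H_{JJ}$ exceeds 1, so each is at least $n^{-3}$. Consequently

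$$\|P_J\theta\|^2=\theta_J^TH_{JJ}^{-1}\theta_J\le n^3\|\theta_I\|^2 .$$

*Proof of (2.4) under $L_2$.* Put $u=1+\|x\|^2$ and $u'=1+\|x\|^2/s^2$. Gaussian integration by parts and Lemma 1 give

$$\operatorname{risk}(T_0)\le R-2\epsilon\lambda_jEw(u')+\epsilon^2\lambda_jE\big[s^2\{w(u')+\eta\}\big].$$

Here $s$ is independent of $x$, and

$$w(u)\,1\{s\ge1\}\le w(u')\le(1+s^2)^2w(u).$$

For a small fixed $\epsilon$, the risk is therefore at most $(1+\eta)R-c\lambda_jEw(u)$. By Lemma 1 and Jensen's inequality, $Ew(u)\ge\gamma(Eu)^{-2}/4$.

Now $\lambda_1\le\mu_I^{-2}$ and $\|\beta\|\le\|\theta_I\|/\mu_I$. The rows outside $I$ annihilate a subspace of dimension at least $j$, on which the quadratic forms of $X^TX$ and $X_I^TX_I$ agree. The minimax characterization of eigenvalues gives $\lambda_j\ge(\kappa_I\mu_I)^{-2}$. Hence

$$Eu\le1+(\|\beta\|^2+3\lambda_1)/\lambda_j\le4\kappa_I^2a_I ,$$

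and (2.4) follows.

*The cost of (2.3).* Take $\epsilon'\le8^{-h}$. The loss from returning zero is at most 1 under $L_1$. Under $L_2$ it is $\|\beta\|^2\le\mu_I^{-2}a_I$. By Lemma 2, passing from $T_0$ to $T^*$ adds to the risk at most

$$C\sum_I\delta_I^h\,a_I^{-2}\quad\text{under } L_1,\qquad C\sum_{I:\ \mu_I>0}\delta_I^h\,\mu_I^{-2}a_I^{-2}\quad\text{under } L_2. \tag{2.7}$$

For $m<p$ and $\epsilon'$ small, this is less than the largest of the savings in (2.4). For $m\ge p$ the loss is $L_1$, and (2.7) is at most $C\epsilon'\eta\le\eta R$ for $\epsilon'$ small. ∎

Returning zero is a crude way to avoid breakdown. Oldford discusses a further requirement, the *exact fit property*: if $y=X\beta$ with $X$ in general position, the estimate should remain $\beta$ after any $m$ replacements. This can be obtained as well.

**Theorem 2**: Assume A1–A3, $\gamma>0$ and $2m\le n-p$. Then some estimator with premium at most $\eta$ has breakdown point greater than $m/n$ and has the exact fit property for $m$ replacements.

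**Proof**: Let $k=h-p\ge1$. For $X_I$ of rank $p$, let $b_I$ and $s_I$ be the least squares estimate and residual norm computed from the rows in $I$. When $s>0$, call such an $I$ *flagged* if $s_I<\tau_Is$, where

$$\tau_I^k=\delta_I^h\big(1+\|\hat y_I\|^2/s^2\big)^{-2}.$$

Return $T_0$ if no set is flagged. Otherwise, as in least trimmed squares [Rousseeuw (1984)], return $b_I$ for the flagged set with the smallest $s_I$, breaking ties in a fixed order.

The ratio $s_I^2/s^2$ has the Beta$(k/2,m/2)$ distribution and is independent of $(\hat y,s)$. So, given $(\hat y,s)$, the set $I$ is flagged with probability at most $C\tau_I^k$. With $\sigma=1$, (2.6) gives $\tau_I^k\le\delta_I^h(1+2\|e\|^2)^2a_I^{-2}$. Also $\|b_I-\beta\|\le\|e\|/\mu_I$, and $\|e\|$ is a function of $(\hat y,s)$. The added risk again satisfies (2.7), so the premium is at most $\eta$ for $\epsilon'$ small.

Now replace $m$ observations of a sample in general position, and let $I$ index the others. If $I$ is not flagged and $s>\|y_I\|$, then $\|\hat y_I\|\le2s$, so $\tau_I^k\ge\delta_I^h/25$. Together with $\tau_Is\le s_I$, this bounds $s$. Thus $s$ is bounded, uniformly in the replacements, whenever $I$ is not flagged. In particular $T_0$ is bounded whenever it is returned.

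If instead $b_{I'}$ is returned, then $s_{I'}\le s_I$ when $I$ is flagged, and $s_{I'}\le s$ when it is not. In both cases $s_{I'}$ is bounded. Since $I'$ contains at least $n-2m\ge p$ original observations, $b_{I'}$ is bounded too.

Finally suppose that $y_I=X_I\beta$. If $s=0$, the estimate is $b=\beta$. If $s>0$, then $I$ is flagged, so $s_{I'}=0$ and $b_{I'}=\beta$. ∎

## 3. The Lower Bound

A small premium forces an estimator to stay close to least squares, on average over any slowly varying prior.

**Lemma 3**: Let $T$ have premium at most $\eta$, where $0\le\eta<\infty$, and take $\sigma=1$. Let $\phi\ge0$ be Lipschitz with compact support on $\mathbb R^p$. Under $L_1$,

$$\int\phi^2\,E_\beta\min\{\|X(T-b)\|^2,1\}\,d\beta\le C\int\big(\eta\phi^2+\nabla\phi^T\Sigma\nabla\phi\big)\,d\beta. \tag{3.1}$$

Under $L_2$,

$$\int\phi^2\,E_\beta\|T-b\|^2\,d\beta\le\int\big(2\eta\,\phi^2\operatorname{tr}\Sigma+16\|\Sigma\nabla\phi\|^2\big)\,d\beta. \tag{3.2}$$

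**Proof**: For (3.1), a linear change of parameters reduces to $\Sigma=I_p$. Then $b=\beta+Z$ with $Z$ standard normal. The difference $g=T-b$ is a function of $b$ and the residual vector $r$, which is independent of $Z$ and has a law free of $\beta$. Put

$$q=\min(\|g\|,1),\qquad \Delta=\Lambda(Z+g)-\Lambda(Z).$$

By A2, $|\Delta|\le Cq$. For a fixed vector $g$, writing the noncentral chi-square law as a Poisson mixture gives

$$E\Delta\ge\big\{1-\exp(-\|g\|^2/2)\big\}\big\{EW(\chi^2_{p+2})-EW(\chi^2_p)\big\}\ge cq^2. \tag{3.3}$$

Let $\langle\cdot\rangle$ denote integration against Lebesgue measure in $\beta$ and the laws of $Z$ and $r$. By translation invariance, this is also integration against Lebesgue measure in $b$ and the same two laws. Put

$$M=\langle\phi(b)^2q^2\rangle,\qquad D=\langle\{\phi(b)-\phi(\beta)\}^2\rangle\le\int\|\nabla\phi\|^2 .$$

Integrating over $Z$ with $(b,r)$ fixed, (3.3) yields $\langle\phi(b)^2\Delta\rangle\ge cM$. The premium gives $\langle\phi(\beta)^2\Delta\rangle\le\eta\int\phi^2$. Since

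$$|\phi(b)^2-\phi(\beta)^2|\le2\phi(b)\,|\phi(b)-\phi(\beta)|+\{\phi(b)-\phi(\beta)\}^2,$$

the Cauchy–Schwarz inequality gives

$$cM\le\eta\int\phi^2+C\big(\sqrt{MD}+D\big).$$

Thus $M\le C(\eta\int\phi^2+D)$. The left side of (3.1) is at most $2M+2D$, which proves (3.1).

For (3.2), again put $g=T-b$. Then $E_\beta\|g\|^2$ is bounded in $\beta$, and

$$E_\beta\|g\|^2+2E_\beta[g^T(b-\beta)]\le\eta\operatorname{tr}\Sigma .$$

The density $f_\beta$ of $y$ satisfies $(b-\beta)f_\beta=\Sigma\nabla_\beta f_\beta$. Multiply the inequality by $\phi^2$ and integrate by parts in $\beta$. The cross term becomes $-4\int\phi\,(E_\beta g)^T\Sigma\nabla\phi$. Let $M$ now be the left side of (3.2), and let $D=\int\|\Sigma\nabla\phi\|^2$. Then

$$M\le\eta\operatorname{tr}\Sigma\int\phi^2+4\sqrt{MD}\le\eta\operatorname{tr}\Sigma\int\phi^2+M/2+8D,$$

which is (3.2). ∎

**Theorem 3**: Assume A1–A3, and let $T$ have premium at most $\eta$.

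(a) For every $U$,

$$K(T,U)\ge c\,\gamma^{-1/(n-m)} .$$

Under $L_2$ the constant $c$ also depends on $U$.

(b) If $\gamma=0$, then for every $X$ in general position and almost every $y$, the breakdown point of $T$ at $(X,y)$ is at most $m/n$. Under $L_2$ with $m\ge p$, this holds for every finite $\eta$.

**Proof**: Let $I=\{1,\dots,h\}$ and $d=\max(p-m,0)$. Under $L_1$, change parameters linearly so that $U^TU=I_p$. Under $L_2$, rotate them so that $U^TU$ is diagonal, and allow constants to depend on $U$. Transforming $T$ accordingly preserves its premium and $K=K(T,U)$.

First, $K\ge1/2$. Otherwise take $\|U\beta\|=1/2$ and let $\sigma\to0$. With probability tending to one, $\|y_I\|\le1$ and hence $\|U(T-\beta)\|\ge1/2-K$. The risk then tends to $\sup W$ under $L_1$ and to infinity under $L_2$, which the premium forbids. This proves (a) for $d\ge3$. From now on $d\le2$.

For $t=1,2,\dots$, form $X_t$ by adding $m$ rows to $U$. These are $t$ times the first $p-d$ coordinate vectors, followed by zero rows if necessary. Split $\beta=(\beta',\beta'')\in\mathbb R^{p-d}\times\mathbb R^d$. The matrix $\Sigma_t=(X_t^TX_t)^{-1}$ is diagonal. Its first $p-d$ entries tend to zero, and its last $d$ entries do not change.

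Suppose that $A\subset\mathbb R^h$ is measurable, and that $\|T(X_t,y)\|\le1$ for every $t$, every $y_I\in A$, and almost all values of the other responses. We claim that, with $\sigma=1$,

$$\int_QP_\beta(y_I\in A)\,d\beta\le C\gamma,\qquad Q=\{3\le\|\beta'\|\le4,\ \|\beta''\|\le1\}. \tag{3.4}$$

The law of $y_I$ does not depend on $t$, while $b'-\beta'\to0$ in probability, uniformly in $\beta$. For $\beta\in Q$ we therefore have $\|T-b\|\ge1$ with probability at least $P_\beta(y_I\in A)-o(1)$. Under $L_1$ we also have $\|X_t(T-b)\|\ge\|T-b\|$.

Apply Lemma 3 with $\phi(\beta)=\psi(\beta')\chi(\beta'')$. Here $\psi$ is a fixed cutoff function equal to 1 on $\|\beta'\|\le4$, and $\chi=1$ on the unit ball. As $t\to\infty$, the terms involving $\nabla\psi$ vanish.

If $d=0$, there is no factor $\chi$. The right side of (3.1) tends to a constant times $\eta$, and that of (3.2) tends to zero. This is (3.4).

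If $d=1$ or $2$, the left side of (3.4) is at most

$$C\int_{\mathbb R^d}\big(\eta\chi^2+\|\nabla\chi\|^2\big). \tag{3.5}$$

Suppose $\eta>0$.

- For $d=1$, let $\chi$ fall linearly to zero over a distance $\eta^{-1/2}$ on each side. Then (3.5) is at most $C\eta^{1/2}$.
- For $d=2$, put $\rho=\eta^{-1/4}$. Let $\chi(x)=\log(\rho/\|x\|)/\log\rho$ for $1\le\|x\|\le\rho$, and $\chi=0$ beyond. The integral in (3.5) is at most $\pi\eta\rho^2+2\pi/\log\rho\le C/\log(1/\eta)$.

An estimator with premium zero has premium at most $\eta$ for every $\eta>0$, so that case follows in the limit. This proves (3.4).

For any $B>0$, the estimator $T(X,By)/B$ has the same premium as $T$. To prove (a), suppose that $K<\infty$ and take $B=K/\mu_I$. Then (3.4) applies to the rescaled estimator, with $A$ the ball of radius $\mu_I/K\le2\mu_I$ about the origin. For $\beta\in Q$, the density of $y_I$ on this ball is at least $c$. Hence $cK^{-h}\le C\gamma$.

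To prove (b), take $U=X_I$. For each integer $B\ge1$, let $A_B$ be the set of $y_I$ for which $\|T(X_t,y)\|\le B$ for all $t$ and almost all values of the other responses. This set is measurable by Fubini's theorem. Apply (3.4) to the rescaled estimator and the set $A_B/B$. Since $\gamma=0$, the set $A_B$ is null. For $y_I$ outside $\bigcup_BA_B$, replacing the last $m$ observations makes $T$ unbounded. The proof of (3.4) for $L_2$ and $d=0$ did not use A3, which gives the last assertion. ∎

**Corollary**: If $n\ge2p$ and A2 holds, Table 1 gives the highest breakdown points for $\eta=0$ and for $0<\eta\le\eta_0$. The entry $p/n$ is valid for all $0<\eta<\infty$.

**Proof**: Least squares attains $1/n$. By scale equivariance and Theorem 1, $T^*$ has breakdown point greater than $m/n$ whenever $\gamma>0$. Taking $m=p-3$, $p-1$ or $n-p$, when these are positive, shows that each entry is attained.

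Theorem 3(b), with $m=\max(p-2,1)$ or $m=p$, gives all the upper limits except $(n-p+1)/n$. For that one, suppose $T$ withstands $n-p+1$ replacements at every sample with a given design in general position. Fix $\sigma=1$, and let $\beta\to\infty$ along a direction annihilated by the first $p-1$ rows. For each $e$ the first $p-1$ responses stay fixed, so $T$ stays bounded. By bounded convergence the $L_1$ risk tends to $\sup W$, contrary to A3. ∎

## 4. Discussion

The cases in (1.2) have a common explanation. An estimator that is efficient at every design must allow that $m$ remote points are good leverage points. Such points determine up to $m$ directions of $\beta$ almost exactly. The cost of sometimes ignoring them must then be met from the premium, or recovered in the remaining directions. Three directions recover it in full, by the Stein effect. In two directions a premium $\eta$ buys a local saving of order $1/\log(1/\eta)$, and in one direction a saving of order $\eta^{1/2}$. With none left, only the premium itself is available.

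For $n>4p$, Oldford's theorem puts the breakdown point of his estimator above $p/n$. By Theorem 3, its worst case efficiency in mean squared error is therefore zero, however large his constant $c$ is. The same is true of every estimator with breakdown point above $p/n$.

The boundedness of $W$ is needed. Take $m=1$ in the proof of (3.4). For $\beta\in Q$, the event $y_I\in A$ gives $\|X_t(T-\beta)\|\ge2t$ almost surely. With an unbounded increasing $W$, any finite premium therefore forces breakdown point $1/n$.

The results have limits. The orders in (1.2) are for fixed $n$ and $p$, and the constants have not been optimized. The lower bounds use designs of unrestricted leverage, so they do not apply when efficiency is required only on a bounded family of designs. The estimators of Section 2, like Oldford's, are not regression equivariant. They show that the bounds are sharp and are not proposed for data analysis.
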